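# Statistical Prediction of Peaks Without a Domain of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts of events beyond the observed record are usually justified by assuming that the rescaled tail of the data distribution converges. We determine when they are possible if no convergence is assumed. We consider continuous distributions whose log-density satisfies a bounded variation condition in the tail, and group them by the set of limit points of their rescaled tails. The task is to estimate the density of a peak over a threshold with exceeding probability of order $1/n$, with an arbitrarily small preassigned asymptotic Hellinger risk. For $n$ independent observations we give a necessary and sufficient condition for this to be possible throughout a group, and show that one procedure serves all the groups that satisfy it. An explicit forecast, which copies rescaled stretches of the sample, succeeds whenever an instability index $\lambda$ of the tail is below $1/2$, also under weak serial dependence. If $\lambda>1/2$ and the limit points are smooth, no procedure succeeds throughout the group. In a domain of attraction $\lambda=\max(0,-\gamma)$, so the inequality $\lambda<1/2$ replaces both the domain of attraction condition and the usual restriction $\gamma>-1/2$.

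*Keywords:* Exceedances, Generalised Pareto, Method of analogues, Predictive density, Probabilistic forecasting, Stochastic compactness.

## 1 Introduction

Flood defences, capital reserves and heat emergency plans are sized for events at or beyond the edge of the available record. A probabilistic forecast of such an event describes a part of the distribution where there are almost no data. It therefore needs a link between the observed part of the tail and the unobserved one.

In Extreme Value Theory the link is the domain of attraction condition, under which rescaled excesses converge to a Generalised Pareto (GP) law (Balkema and de Haan, 1974; de Haan and Ferreira, 2006). Padoan and Rizzelli (2023, 2025) proved that the Peaks Over a Threshold (POT) method gives predictive densities that are consistent in Hellinger distance, even for thresholds exceeded with probability of order $1/n$. They assume a second order von Mises condition and an extreme value index $\gamma>-1/2$.

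The classical limit theorem identifies the limit of a rescaled tail that converges. It does not say that convergence is needed for prediction, and convergence fails for laws as ordinary as the negative binomial (Anderson, 1970). The alternatives known to us prescribe another asymptotic form, such as periodicity (Canto e Castro and Dias, 2011) or convergence on a logarithmic scale (de Valk, 2016). Tails whose rescalings are merely relatively compact have been studied in probability (de Haan and Ridder, 1979; de Haan and Resnick, 1984), but those studies do not address prediction.

In this paper we ask which tails can be predicted at all. We assume only a bounded variation condition on the log-density, and call two distributions equivalent if their rescaled tails have the same limit points. The classical domains of attraction correspond to a single limit point. For thresholds with exceeding probability of order $1/n$ we prove three results.

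- For independent data there is a largest predictable union of equivalence classes, and we characterise it (Theorem 3.3).
- An explicit forecast is accurate whenever an instability index is below $1/2$, also under weak dependence (Theorem 3.5). For smooth limit points the value $1/2$ is sharp (Corollary 3.6). Whatever the index, the same construction gives asymptotically valid, possibly conservative, predictive regions.
- The von Mises condition asks that the local extreme value index converge. For predicting excesses it suffices that one non-trivial moving average of it converge. For peaks it suffices that, in addition, its lower long-run average exceed $-1/2$ (Proposition 4.1).

Several ideas are borrowed. Forecasting by analogues is due to Lorenz (1969); here the analogues occur at lower thresholds instead of earlier dates. Hall and Weissman (1997) tune an extrapolation on a scaled-down problem. The use of limits of translates whose past determines their future follows Remling (2011) and Breuer and Simon (2011), and the uniqueness step in Proposition 4.1 is a continuous counterpart of Theorem 4.2 of the latter. The role of $-1/2$ within the GP family goes back to Smith (1985).

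Section 2 introduces the limit points and the instability index. Section 3 contains the forecasting results, and Section 4 applies them to oscillating tails. Section 5 discusses what remains open. All proofs are in the supplementary material that follows it.

## 2 Background

Let $X$ have a continuous distribution $F$. Put $\bar F=1-F$, $Q(p)=F^{\leftarrow}(1-p)$ and $V(s)=Q(e^{-s})$ for $s>0$. If $E$ is a standard exponential variable, the peak $X\,|\,X>V(t)$ is distributed as $V(t+E)$. The *normalised shifts* of a strictly increasing function $U$ are
$$
U^{[t]}(s)=\frac{U(t+s)-U(t)}{U(t+1)-U(t)} .
$$
Throughout, convergence of such functions is locally uniform and affine maps are increasing. A *GP curve* is an affine image of $s\mapsto(e^{\gamma s}-1)/\gamma$, read as $s$ when $\gamma=0$. The distribution $F$ is in a domain of attraction exactly when $V^{[t]}$ converges to a GP curve as $t\to\infty$ (de Haan and Ferreira, 2006, Theorem 1.1.6). We assume the following instead.

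**Condition 2.1.** $F$ is continuous, and there are $s_0,B>0$ such that $V$ is locally absolutely continuous on $[s_0,\infty)$ with $V'=e^{\ell}$, where $\ell$ has total variation at most $B$ on every interval of length one.

We write $\mathcal F$ for the class of these distributions. The constants $s_0$ and $B$ are unknown. The density of $F$ at $V(s)$ is $e^{-s-\ell(s)}$, so an equivalent requirement is that the log-density have uniformly bounded variation on $[Q(p),Q(p/e)]$ for small $p$.

When it exists, $\ell'$ is the *local extreme value index*. The condition of Padoan and Rizzelli (2023) gives
$$
\ell'(s)=\gamma+A(e^s),\qquad A(v)\to0,\qquad |A|\text{ regularly varying with index }\rho\le0. \tag{2.1}
$$
Condition 2.1 holds as soon as $\ell'$ is bounded, and it also allows the density to jump.

A *curve* is a locally absolutely continuous function $W$ on $\mathbb R$ with $W'=e^{\ell_W}$, where $\ell_W$ has uniformly bounded variation on unit intervals. It is *smooth* if $\ell_W$ has bounded derivatives of every order $m\ge1$.

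For $F\in\mathcal F$, the limit points of $V^{[t]}$ as $t\to\infty$ form a non-empty compact set of curves $\Omega_0(F)$ (Lemma A.1). Their affine images are the *profiles* of $F$. The set $\Omega(F)$ of profiles is closed under the shifts $W\mapsto W(t+\cdot)$, which extends the threshold stability of the GP family. Define
$$
\mathcal D(F)=\{G\in\mathcal F:\Omega(G)=\Omega(F)\}.
$$
These classes partition $\mathcal F$. If $F$ is in a domain of attraction, $\mathcal D(F)$ is the part of that domain lying in $\mathcal F$.

**Definition 2.2.** The *instability index* $\lambda(F)$ is the supremum of the $\theta>0$ for which there are distinct $W,\widetilde W\in\Omega(F)$ with
$$
\widetilde W(s)-W(s)=O\big(e^{\theta s}\,W'(s)\big),\qquad s\to-\infty. \tag{2.2}
$$
The index $\lambda_0(F)\le\lambda(F)$ is defined in the same way, using only pairs with non-constant difference. The supremum of the empty set is $0$.

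Thus $\lambda$ is the fastest rate at which two profiles can separate as the threshold rises. A sample has about $e^{-s}$ observations above $V(\log n+s)$, and locates that level with relative error of order $e^{s/2}$. This suggests comparing $\lambda$ with $1/2$.

**Example 2.3.** In a domain of attraction, the ratio $(\widetilde W-W)/W'$ has the form $c_1+c_2e^{-\gamma s}$, or $c_1+c_2s$ if $\gamma=0$. Hence $\lambda_0(F)=0$ and $\lambda(F)=\max(0,-\gamma)$.

## 3 Probabilistic forecasting

Let $X_1,\dots,X_n$ have common distribution $F\in\mathcal F$ and order statistics $Y_1\ge\dots\ge Y_n$. They are independent unless stated otherwise. We work at an extreme level $p=p_n$, that is,
$$
np\to a\in(0,\infty).
$$
Let $g_p$ be the density of the peak $X\,|\,X>Q(p)$, and $f_p$ that of the excess $X-Q(p)\,|\,X>Q(p)$. For small $a$, most samples contain no observation from $g_p$. The loss is the Hellinger distance $\mathscr H(f,g)=\|\sqrt f-\sqrt g\|_2$.

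**Definition 3.1.** A class $\mathcal C\subset\mathcal F$ is *predictable* if, for every $\delta>0$, there are estimators $\widehat g_n$ such that
$$
\limsup_{n\to\infty}\ \mathbb E_F\,\mathscr H(\widehat g_n,g_p)\le\delta\qquad\text{for all }F\in\mathcal C .
$$

The estimators may depend on $\delta$. Without a condition on the speed of convergence, this is unavoidable even in the classical setting.

**Proposition 3.2.** No sequence of estimators has risk tending to $0$ at every $F\in\mathcal F$ in the domain of attraction with $\gamma=0$.

### 3.1 The largest predictable class

Let $\Gamma_1<\Gamma_2<\dots$ be the arrival times of a unit Poisson process, and put $S_i=-\log\Gamma_i$. For a curve $W$, let $P_W$ be the law of $(W(S_i))_{i\ge1}$. These laws describe the subsequential limits of the rescaled top order statistics. For a probability measure $\mu$ on profiles, put $P_\mu=\int P_W\,\mu(\mathrm dW)$.

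Let $\mathcal F^*$ be the class of all $F\in\mathcal F$ such that
$$
P_\mu\perp P_\nu\quad\text{whenever $\mu$ and $\nu$ are carried by disjoint compact subsets of }\Omega(F). \tag{3.1}
$$

**Theorem 3.3.** Assume that the observations are independent and that $np\to a\in(0,\infty)$.

(i) The class $\mathcal F^*$ is predictable.

(ii) If $F\in\mathcal F\setminus\mathcal F^*$, there is $c>0$ such that, for every sequence of estimators $\widehat g_n$, some $G\in\mathcal D(F)$ satisfies $\limsup_n\mathbb E_G\,\mathscr H(\widehat g_n,g_p)\ge c$.

Consequently $\mathcal D(F)$ is predictable if and only if (3.1) holds, and $\mathcal F^*$ is the largest predictable union of such classes.

The estimators in (i) use no knowledge of $\Omega(F)$. Since (3.1) does not involve $a$, a class $\mathcal D(F)$ that is predictable at one extreme level is predictable at all of them. The construction behind (i) is not practical, and we turn next to an explicit method and a criterion that can be computed.

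### 3.2 Analogue approach

Here the observations may be dependent. The targets remain the marginal densities $g_p$ and $f_p$.

**Condition 3.4.** There is a known $\kappa$ such that, for every $n$ and every interval $I$, the number of observations in $I$ has variance at most $\kappa\,n\,\mathbb P(X\in I)$.

This holds with $\kappa=1$ under independence. For a stationary sequence it holds with $\kappa=1+2\sum_{j\ge1}\rho_j$ if the maximal correlations $\rho_j$ between $X_1$ and $X_{1+j}$ are summable.

Fix $\delta\in(0,1)$. By Lemma A.3 there is $C=C(\kappa,\delta)>0$ such that, with probability at least $1-\delta$,
$$
\big|\log\{n\bar F(Y_i)/i\}\big|\le r_i:=C\,i^{-1/2}\log^2(i+2),\qquad i=1,\dots,n. \tag{3.2}
$$
We say that a curve $U$ *fits to depth $k$* if
$$
U(-\log i-2r_i)\le Y_i\le U(-\log i+2r_i),\qquad i=1,\dots,k. \tag{3.3}
$$

Put $L=\log n$, and call *knots* the multiples of $1/L$ in $(0,L/2]$. Let $\widehat V$ equal $Y_{\lceil ne^{-s}\rceil}$ at each knot $s$, with linear interpolation and extension. The *analogues* of depth $k$ form the set
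$$
\mathcal A_k=\big\{U=\beta_1\widehat V(t+\cdot)+\beta_0:\ \beta_1>0,\ \beta_0\in\mathbb R,\ t\text{ a knot in }[\log k,L/4],\ U\text{ fits to depth }k\big\}.
$$
For each $t$, finding an analogue is a linear feasibility problem in two unknowns. The sets $\mathcal A_k$ decrease and are eventually empty. Let $\widehat U$ be a measurable choice from the last non-empty one. If there is none, or if $\widehat V$ is not strictly increasing, let $\widehat U$ be any curve.

With $u_n=-\log(np)$, a curve $U$ gives two forecasts: the density $\widehat g_U$ of $U(u_n+E)$ and the density $\widehat f_U$ of $U(u_n+E)-U(u_n)$. Below, convergence *on* events $\mathcal E_n$ means convergence uniformly over their outcomes.

**Theorem 3.5.** Assume Conditions 2.1 and 3.4, and let $np\to a\in(0,\infty)$. There are events $\mathcal E_n$ with $\liminf_n\mathbb P(\mathcal E_n)\ge1-\delta$ on which the following hold.

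(i) For every fixed $k$, the set $\mathcal A_k$ is non-empty for large $n$, and $\inf_{U\in\mathcal A_k}\mathscr H(\widehat g_U,g_p)\to0$.

(ii) If $\lambda(F)<1/2$, then $\mathscr H(\widehat g_{\widehat U},g_p)\to0$. More generally, for any $k_n\to\infty$, $\mathscr H(\widehat g_U,g_p)\to0$ uniformly over $U\in\mathcal A_{k_n}$ and over the GP curves $U$ that fit to depth $k_n$.

(iii) If $\lambda_0(F)<1/2$, the conclusions of (ii) hold for $\mathscr H(\widehat f_U,f_p)$.

**Corollary 3.6.** Let $F\in\mathcal F$. If $\lambda(F)<1/2$, then $F\in\mathcal F^*$. If $\lambda(F)>1/2$ and the profiles of $F$ are smooth, then $F\notin\mathcal F^*$.

The profiles are smooth if $F$ is in a domain of attraction, or if the local index and all its derivatives are bounded near infinity. Among tails with smooth profiles, the analogue forecast therefore covers all of $\mathcal F^*$ except possibly the case $\lambda=1/2$.

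The next result concerns predictive regions. Its first part places no restriction on $\lambda$.

**Corollary 3.7.** In the setting of Theorem 3.5, let $\alpha\in(0,1)$ and let $\mathcal P$ be a data-dependent region. The following hold on $\mathcal E_n$.

(i) If $k$ is fixed and $\int_{\mathcal P}\widehat g_U\ge1-\alpha$ for all $U\in\mathcal A_k$, then $\int_{\mathcal P}g_p\ge1-\alpha-o(1)$. For $k$ large enough, depending on $F$, one can take for $\mathcal P$ an interval of length $O(Q(p/e)-Q(p))$.

(ii) If $\lambda(F)<1/2$ and $\int_{\mathcal P}\widehat g_{\widehat U}=1-\alpha$, then $\int_{\mathcal P}g_p\to1-\alpha$.

The POT forecast can be kept where it is justified. Let $k=k_n\to\infty$ with $k=o(n)$. Given estimators $\widehat\gamma$ and $\widehat\sigma>0$, put
$$
U^{\rm GP}(s)=Y_{k+1}+\widehat\sigma\,\frac{(ke^s)^{\widehat\gamma}-1}{\widehat\gamma}.
$$
Its forecasts are the plug-in densities of Padoan and Rizzelli (2023). The *checked forecast* uses $U^{\rm GP}$ if this curve fits to depth $k$, and $\widehat U$ otherwise. By Theorem 3.5, its error tends to $0$ on $\mathcal E_n$ whenever $\lambda(F)<1/2$.

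**Proposition 3.8.** Assume independence and (2.1) with $\gamma>-1/2$ and $\sqrt k\,A(n/k)=O(1)$. Assume also that $\widehat\gamma-\gamma$ and $\widehat\sigma/V'(\log(n/k))-1$ are $O_{\mathbb P}(k^{-1/2})$. Then the checked forecast equals the plug-in forecast with probability at least $1-\delta-o(1)$.

## 4 Analysis of oscillating tails

We now compute the indices for tails outside the domains of attraction. The lower long-run average of the local index is
$$
\underline\gamma=\sup_{T>0}\ \liminf_{t\to\infty}\ \frac{\ell(t+T)-\ell(t)}{T}.
$$

**Proposition 4.1.** Let $F\in\mathcal F$. Then $\lambda(F)\le\max(\lambda_0(F),-\underline\gamma)$. Moreover, $\lambda_0(F)=0$ in each of the following cases.

(a) For some continuous $\psi\not\equiv0$ with $\psi(x)=O(x^{-2})$ as $|x|\to\infty$, the average $\int_{s_0}^\infty\psi(s-t)\,\mathrm d\ell(s)$ converges as $t\to\infty$.

(b) $\ell$ is continuously differentiable and $\ell'$ is the sum of a Bohr almost periodic function and a function tending to $0$.

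In both cases the analogue forecast works for excesses, and it works for peaks if $\underline\gamma>-1/2$. The forecaster does not need to know $\psi$.

**Example 4.2 (Counts and rounded data).** Let $Z$ be integer valued with $\mathbb P(Z=j+1)/\mathbb P(Z=j)\to q\in(0,1)$. This covers geometric, negative binomial and rounded gamma variables. Break ties by adding an independent uniform variable on $(0,1)$, and let $F$ be the resulting law.

Then $F\in\mathcal F$, and $\bar F(j+x)/\bar F(j)$ converges to the linear interpolation of $i\mapsto q^i$. Every $\ell_W$ is a sawtooth of period $T=\log(1/q)$, so $F$ is in no domain of attraction. Case (a) holds with $\psi(x)=(T-|x|)_+$, because the translates of $\psi$ by multiples of $T$ have constant sum. Since $\ell$ is bounded, $\underline\gamma=0$ and $\lambda(F)=0$.

**Example 4.3 (An arbitrary sequence of indices).** Let $(\gamma_j)_{j\in\mathbb Z}$ be any bounded sequence with $\inf_j\gamma_j>-1/2$, and let
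$$
\ell'(s)=\sum_j\gamma_j\left(\frac{\sin\pi(s-j)}{\pi(s-j)}\right)^2 .
$$
Then $\ell'(j)=\gamma_j$. The weights sum to one, so $\underline\gamma>-1/2$. Case (a) holds for any non-zero Schwartz function whose Fourier transform vanishes on $[-2\pi,2\pi]$. Hence $\lambda(F)<1/2$, although the local index may follow no pattern at the integers.

**Example 4.4 (Both sides of the threshold).** Let $x_{j+1}=1-2|x_j|$ be an orbit of the tent map that is dense in $[-1,1]$. Fix $T>0$ and an infinitely differentiable $b$ that is positive on $(0,T/2)$ and zero elsewhere. Let
$$
\ell(s)=s+\sum_{j\ge0}(2+x_j)\,b(s-jT).
$$
The tail $\bar F(x)$ is of exact order $1/x$, the profiles are smooth, and $\lambda(F)=(\log2)/T$ (Section A.5). Thus $\mathcal D(F)$ is predictable if $T>\log4$ and is not if $T<\log4$. The threshold $1/2$ therefore matters for heavy tails as well as for finite end-points.

## 5 Conclusion

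Under a bounded variation condition, the prediction of peaks at levels of order $1/n$ does not require the rescaled tail to converge. It requires that the limit points of the tail be distinguishable from the top order statistics, in the sense of (3.1). For smooth profiles this is decided by the sign of $\lambda-1/2$ whenever that number is non-zero.

Our guarantees are pointwise in $F$ and carry no rate, and we make no claim about finite samples. Rates, and levels with $np\to0$, call for quantitative assumptions. Under serial dependence we have predicted the marginal law of a peak; its conditional law given the recent past remains to be studied.

## A Supplementary material: proofs

For finite measures, $\omega(P,P')$ denotes the *overlap*, that is, the total mass of $P\wedge P'$. It vanishes exactly when $P\perp P'$, and it does not decrease when the same Markov kernel is applied to both measures. It is the decreasing limit of the overlaps on any increasing sequence of $\sigma$-fields that generates the whole $\sigma$-field.

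We write $g_{U,u}$ for the density of $U(u+E)$. The peak laws of two continuous distributions $G,G'$ differ in variation norm by at most $2\|G-G'\|/p$. Hence, for fixed $n$, the risk of any estimator is continuous in $G$ for the variation norm.

### A.1 Technical results

Call a sequence $U_j$ *regular* if, on intervals increasing to $\mathbb R$, $U_j$ is absolutely continuous and the variation of $\log U_j'$ on unit intervals is bounded uniformly in $j$.

**Lemma A.1.** Let $U_j$ be regular.

(a) If $U_j(0)$ and $\log(U_j(1)-U_j(0))$ are bounded, a subsequence converges to a curve $W$. Along it, $\log U_j'\to\ell_W$ locally boundedly outside a countable set.

(b) Suppose that $U_j$ converges to a curve $W$, and that $Z_j\to Z$ in total variation, where $Z$ has a density on $\mathbb R^k$. Then $U_j(Z_j)\to W(Z)$ in total variation, the functions acting coordinatewise.

*Proof.* In (a), the functions $\ell_j=\log U_j'$ are locally uniformly bounded. Write each as a difference of increasing functions and apply Helly's theorem to both. Along a subsequence, $\ell_j(s_j)\to\ell_W(s)$ whenever $s_j\to s$ and $s$ lies outside a countable set. The limit inherits the variation bound, and integration gives (a).

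In (b), we may assume by approximation that $Z_j=Z$ and that $Z$ has a continuous, compactly supported density $q$. The density of $U_j(Z)$ is $q(U_j^{-1}x)\prod_i\exp\{-\ell_j(U_j^{-1}x_i)\}$. Along any subsequence as in (a), it converges almost everywhere on $W(\mathbb R)^k$ to the density of $W(Z)$. Scheffé's lemma concludes the proof. ∎

In particular $\Omega_0(F)$ is compact, and $V^{[t]}$ has the same limit along two sequences whose difference tends to $0$.

**Lemma A.2.** Assume Conditions 2.1 and 3.4. Let $\mathcal G_n$ be the event that
$$
V(s-n^{-1/5})\le\widehat V(s)\le V(s+n^{-1/5})\quad\text{at every knot }s.
$$
Then $\mathbb P(\mathcal G_n)\to1$. Along any sequence of sample sizes tending to infinity and of outcomes in $\mathcal G_n$, the following hold.

(a) If $t_n\to\infty$ and $t_n\le L/4$, then $\widehat V^{[t_n]}$ is regular and $\widehat V^{[t_n]}-V^{[t_n]}\to0$.

(b) For each $W\in\Omega_0(F)$ there are knots $t_n\to\infty$, with $t_n\le L/4$, such that $\widehat V^{[t_n]}\to W$.

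*Proof.* At a knot $s$ we have $m=ne^{-s}\ge\sqrt n$. A violation requires a count with mean of order $m$ to deviate by a multiple of $mn^{-1/5}$. By Chebyshev's inequality this has probability $O(n^{-1/10})$, and there are at most $L^2$ knots.

On $\mathcal G_n$, for large $n$, $\widehat V$ is strictly increasing. At knots $s\ge s_0+1$ we have $\widehat V(s)=V(s')$ with $|s'-s|\le n^{-1/5}$. The log-slope of $\widehat V$ between consecutive knots is therefore within $O(Ln^{-1/5})$ of a number lying between the infimum and supremum of $\ell$ on the corresponding perturbed cell. Its variation on unit intervals in $[s_0+2,\infty)$ is at most $4B+O(L^2n^{-1/5})$. This gives regularity. Also $\widehat V(s)=V(s+O(1/L))$ uniformly on $[s_0+2,L/3]$, and (a) follows by equicontinuity.

For (b), choose $\tau_j\uparrow\infty$ with $V^{[\tau_j]}\to W$. Take the largest $\tau_j\le L/4$, let $t_n$ be the knot just below it, and apply (a). ∎

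**Lemma A.3.** If $F$ is continuous and Condition 3.4 holds, then (3.2) has probability at least $1-\delta$ for some $C=C(\kappa,\delta)$.

*Proof.* We use the Rademacher–Menshov argument. Let $N(x)=\#\{j:n\bar F(X_j)\le x\}$. For an integer $m\le2^q$, the interval $(0,m]$ is a disjoint union of at most $q+1$ dyadic intervals. The Cauchy–Schwarz inequality and Condition 3.4 give
$$
\mathbb E\max_{m\le 2^q\wedge n}(N(m)-m)^2\le\kappa(q+1)^22^q .
$$
Divide by $2^q(q+1)^4$, sum over $q\ge0$ and apply Markov's inequality. With probability at least $1-\delta/2$,
$$
|N(m)-m|\le C_1\sqrt m\,\log^2(m+2)\quad\text{for all }m\le n.
$$

Put $\xi_i=n\bar F(Y_i)$ and $m=\lceil\xi_i\rceil$. Since $N(m-1)<i\le N(m)$, we get first $m\le C_2i$ and then $|\xi_i-i|\le C_3\sqrt i\log^2(i+2)$. Finally, $\mathbb P(\xi_1\le\delta/2)\le\delta/2$. These bounds imply (3.2), with constants depending only on $\kappa$ and $\delta$. ∎

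**Lemma A.4.** Let two curves satisfy (2.2), and put $h=\ell_{\widetilde W}-\ell_W$. Then $\int_s^{s+1}|h|=O(e^{\theta s/2})$ as $s\to-\infty$. If both are smooth, then $h(s)=O(e^{\theta's})$ for every $\theta'<\theta$.

*Proof.* By (2.2) the unit increments of the two curves are asymptotically equal, so $h$ is bounded near $-\infty$. For $x\in[0,1]$ put $D(x)=(\widetilde W-W)(s+x)/W'(s)$. Then $\|D\|_\infty=O(e^{\theta s})$, the variation of $D'$ is bounded, and $|D'(x)|$ is comparable to $|h(s+x)|$.

Dividing $[0,1]$ into $N$ equal cells gives $\int_0^1|D'|\le2N\|D\|_\infty+O(1/N)$. Take $N=\lceil e^{-\theta s/2}\rceil$. In the smooth case every derivative of $D$ is bounded uniformly in $s$. The Landau–Kolmogorov inequality then gives $\|D'\|_\infty=O(\|D\|_\infty^{1-1/m})$ for each $m$. ∎

### A.2 Proof of Theorem 3.3(i)

Take three disjoint subsamples of size $m=\lfloor n/3\rfloor$, and put $u=-\log(a/3)$. A *rule of size $k$* is a measurable map $\phi$ from pairs of strictly decreasing $k$-tuples to densities, equivariant under affine maps applied to both tuples. It is also a rule of any larger size. For a curve $U$ define
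$$
R(\phi,U)=\mathbb E\,\mathscr H\Big(\phi\big((U(S_i))_{i\le k},(U(S_i'))_{i\le k}\big),\ g_{U,u}\Big),
$$
where $(S_i')$ is an independent copy of $(S_i)$. This quantity is unchanged by affine maps of $U$. Let $R_n(\phi)$ be the risk for estimating $g_p$ when $\phi$ is applied to the top order statistics of the second and third subsamples.

The $k$ largest of $m$ standard exponential variables, centred at $\log m$, converge in total variation to $(S_1,\dots,S_k)$ by Scheffé's lemma. The loss is bounded. Hence Lemma A.1(b) gives, for fixed $k$ and uniformly over all rules of size $k$,
$$
R(\phi,U_n)\to R(\phi,W)\ \text{ if $U_n\to W$ is regular},\qquad R_n(\phi)\to R(\phi,W)\ \text{ if }V^{[\log m]}\to W. \tag{A.1}
$$

*Step 1: uniform tests.* Let $F\in\mathcal F^*$, and let $K_0,K_1\subset\Omega(F)$ be disjoint compact sets. Let $P_W^k$ be the law of the first $k$ coordinates under $P_W$. By Lemma A.1 it is continuous in $W$ for the variation norm. Hence $\omega(P_\mu^k,P_\nu^k)$ is weakly continuous on the compact set of pairs $(\mu,\nu)$ of probability measures on $K_0$ and $K_1$. It decreases to $0$ by (3.1), and does so uniformly by Dini's theorem.

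For dominated families, the infimum over tests of the sum of the two maximal error probabilities equals the supremum of the overlap between the convex hulls (Kraft, 1955; Le Cam, 1986, Ch. 16). There are therefore tests of $K_0$ against $K_1$, based on $k$ coordinates, whose maximal errors tend to $0$. Thresholding them at $1/2$ makes them non-randomised.

*Step 2: a good rule for $F$.* Fix $\eta>0$. Use the first tuple only to choose coordinates in which its two largest entries are $1$ and $0$. In these coordinates a profile $W$ becomes
$$
W^\circ=\frac{W-W(S_2)}{W(S_1)-W(S_2)},
$$
and the second tuple has conditional law $P^k_{W^\circ}$. With probability at least $1-\eta$, the pair $(S_1,S_2)$ lies in a fixed compact subset of $\{s_1>s_2\}$. Then $W^\circ$ lies in a compact set $K\subset\Omega(F)$ that does not depend on $W$.

Choose a finite $\eta$-net $g_1,\dots,g_N$ of $\{g_{W,u}:W\in K\}$. For each $l$, use the second tuple to test
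$$
\{W\in K:\mathscr H(g_{W,u},g_l)\le\eta\}\quad\text{against}\quad\{W\in K:\mathscr H(g_{W,u},g_l)\ge2\eta\}.
$$
By Step 1, for large $k$ all error probabilities are at most $\eta/N$. Return the first accepted $g_l$, or $g_1$ if there is none, in the original coordinates. This rule has risk at most $2\eta+2\sqrt2\,\eta$. Thus for any $\delta>0$ there is a rule $\phi_0$, depending on $F$, with $R(\phi_0,W)\le\delta/2$ on $\Omega(F)$.

*Step 3: choosing a rule from the data.* Build $\widehat V$ from the first subsample, with $L=\log m$. Replace each knot value by a rational number between it and the next smaller observation, if there is one. Lemma A.2 is unaffected, and for large $m$ the function $\widehat V$ takes countably many values. The choices below are therefore measurable.

Let $\widehat\jmath$ be the smallest integer $j\in[2,L/4]$ for which some rule $\phi$ of size $j$ satisfies
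$$
R(\phi,\widehat V^{[t]})\le\delta\quad\text{for all knots }t\in[j,L/4].
$$
Apply such a rule $\widehat\phi$ to the other two subsamples. If there is none, return any density. This procedure does not depend on $F$.

There is $J=J(F)$ such that $\widehat\jmath\le J$ on $\mathcal G_m$ for all large $m$. Otherwise we could find sample sizes, outcomes in $\mathcal G_m$ and knots $t_m\to\infty$, with $t_m\le L/4$, such that $R(\phi_0,\widehat V^{[t_m]})>\delta$. By Lemma A.2(a), a subsequence of $\widehat V^{[t_m]}$ converges to a profile. This contradicts (A.1) and Step 2.

Finally, take any sequence of sample sizes and outcomes in $\mathcal G_m$, and pass to a subsequence with $V^{[L]}\to W$. Let $t_m$ be given by Lemma A.2(b). By (A.1) with $k=J$,
$$
R_n(\widehat\phi)=R(\widehat\phi,\widehat V^{[t_m]})+o(1)\le\delta+o(1).
$$
The left side is the conditional risk given the first subsample. Since $\mathbb P(\mathcal G_m)\to1$, the result follows. ∎

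### A.3 Proof of Theorem 3.3(ii)

Put $u=-\log a$. Let $\Lambda_W$ be the image of $e^{-s}\mathrm ds$ under $W$, so that $P_W$ is the law of a Poisson process with intensity $\Lambda_W$. By assumption there are $\mu,\nu$, carried by disjoint compact sets $K_0,K_1\subset\Omega(F)$, with $\omega(P_\mu,P_\nu)=4c_0>0$.

*Step 1: separating the targets.* By compactness there is $r\ge\log2$ such that no member of $K_0$ agrees with a member of $K_1$ on $[u-r,\infty)$. Replace each profile by $W(\cdot-r)$, keeping the notation. The density $g_{W,u}$ determines $W$ on $[u,\infty)$ and is continuous in $W$. Hence, for some $c_1>0$,
$$
\mathscr H(g_{W,u},g_{\widetilde W,u})\ge c_1\qquad\text{for all }W\in K_0,\ \widetilde W\in K_1. \tag{A.2}
$$
The shift multiplies intensities by $e^{-r}\le1/2$. Random marking of the original process therefore produces two independent processes with the new intensity. It follows that the mixtures of $P_W\otimes P_W$ under $\mu$ and $\nu$ have overlap at least $4c_0$.

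*Step 2: making the profiles nearly agree at low levels.* We claim that for every $\epsilon\in(0,1)$ there are probability measures $\mu'$ on $K_0$ and $\nu'$ on $K_1$, a profile $W^*$ and a number $T$ such that $\omega(P_{\mu'},P_{\nu'})\ge c_0$ and, almost surely under both measures,
$$
W^*(s-\epsilon)<W(s)<W^*(s+\epsilon)\qquad\text{for all }s\le-T. \tag{A.3}
$$

Call a sequence $y$ *compatible* with $W$ if
$$
W(-\log i-\epsilon/4)\le y_i\le W(-\log i+\epsilon/4)\quad\text{for all }i\ge i_0.
$$
Since $\Gamma_i/i\to1$ almost surely, we can choose $i_0\ge4/\epsilon$ so that this has $P_W$-probability at least $1-c_0$ for every $W$.

In the two mixtures of Step 1, discard the event that the first process is incompatible with $W$. The remaining measures have overlap at least $2c_0$. Conditioning on the first process writes them as $\pi_0(\mathrm dy)P_{\mu_y}$ and $\pi_1(\mathrm dy)P_{\nu_y}$. Here $\pi_0,\pi_1$ have mass at most one, and $\mu_y,\nu_y$ are carried by profiles compatible with $y$. The overlap is at most
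$$
\int\omega(P_{\mu_y},P_{\nu_y})\,(\pi_0+\pi_1)(\mathrm dy),
$$
the integral being over the set where $\pi_0$ and $\pi_1$ both have positive density with respect to their sum. So the integrand is at least $c_0$ for some $y$. Take $\mu'=\mu_y$, $\nu'=\nu_y$ and any profile $W^*$ compatible with $y$. The points $-\log i$, $i\ge i_0$, are at most $\epsilon/4$ apart, so (A.3) holds with $T=\log i_0+1$.

*Step 3: construction of $G$.* Fix the estimators and put $c=c_0c_1/3$. A *copy* of $F$ is a positive multiple of an affine image of $F$. For a copy $C_j$, define $U_j$ by $C_j(U_j(s),\infty)=e^{-s}$ in the tail. Then $U_j$ is an affine image of $V(\tau_j+\cdot)$ for some $\tau_j$.

Start from $M_0=C_0=F$ and $v_0=s_0$. We choose levels $v_j$, points $x_j=U_{j-1}(v_j)$ and copies $C_j$. The finite measure $M_j$ equals $M_{j-1}$ on $(-\infty,x_j]$ and $C_j$ on $(x_j,\infty)$. With $\epsilon_j=2^{-j}$, we require:

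1. $U_{j-1}(s-\epsilon_j)<U_j(s)<U_{j-1}(s+\epsilon_j)$ for $|s-v_j|\le j$.
2. $v_j\ge v_{j-1}+2j$ and $v_j+\tau_j\ge s_0+2j$.
3. Every member of $\Omega_0(F)$ is within $1/j$, uniformly on $[-j,j]$, of some $U_{j-1}^{[t]}$ with $t\in[v_{j-1},v_j]$.
4. At some sample size $n_j\ge j$, the risk under $M_j/\|M_j\|$ exceeds $c$.

Suppose that stage $j-1$ is complete. Apply Step 2 with $\epsilon=\epsilon_j/2$, fix $s^*<\min(-T-j,u-1)$, and put $x^*=W^*(s^*)$. Since $W^*$ is a profile, there are $t\to\infty$ and affine maps $\zeta_t$ with $\zeta_t(U_{j-1}(t+\cdot))\to W^*$. After changes of size $o(1)$, we may assume that $n=\|M_{j-1}\|e^t$ is an integer and that $\zeta_t(U_{j-1}(t+s^*))=x^*$. Set $v_j=t+s^*$.

For $W$ satisfying (A.3), let $M^W$ equal $M_{j-1}$ up to $x_j$, and the image of $e^{-t}\Lambda_W$ under $\zeta_t^{-1}$ beyond $x_j$. By (A.3), the masses $\Lambda_W(x^*,\infty)$ are bounded. Consider a sample of size $n$ from $M^W/\|M^W\|$. As $t\to\infty$, the following hold uniformly in $W$.

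- The ratio $\|M^W\|/\|M_{j-1}\|$ tends to $1$.
- The exceedances of $x_j$, mapped by $\zeta_t$, converge in total variation to a Poisson process with intensity $\Lambda_W$ on $(x^*,\infty)$.
- The target density, mapped by $\zeta_t$, is $g_{W,u+o(1)}$, whose distance from $g_{W,u}$ tends to $0$.

Given the exceedances, the law of the sample does not depend on $W$. The mixtures of the sample laws under $\mu'$ and $\nu'$ thus have overlap at least $c_0-o(1)$. By (A.2) and the triangle inequality, the two average risks sum to at least $c_0c_1-o(1)$. For large $t$, some $W$ therefore has risk above $c$.

For large $t$, requirement 3 and the first half of requirement 2 also hold. By (A.3), so does requirement 1 with $\zeta_t^{-1}W(\cdot-t)$ in place of $U_j$. Fix such $t$ and $W$, and put $n_j=n$.

Now approximate $W$ by an affine image of $V(\tau+\cdot)$ with $\tau$ large. This gives a copy $C_j$ satisfying requirements 1 and 2. By Lemma A.1(b) with $Z=s^*-1+E$, the measure $M_j$ can be made arbitrarily close to $M^W$ in variation. This gives requirement 4.

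The measures $M_j$ converge in variation to a measure $M$ that equals $C_j$ on $(x_j,x_{j+1}]$, and $\|M-M_j\|=O(e^{-v_{j+1}})$. Each $v_{j+1}$ may be taken as large as we wish. We can thus ensure that $G=M/\|M\|$ has risk at least $c$ at every $n_j$.

*Step 4: $G$ belongs to $\mathcal D(F)$.* By requirement 1, stage $j$ changes the mass beyond $x_j$ by at most $2\epsilon_je^{-v_j}$. Hence
$$
M(x,\infty)=(1+O(2^{-j}))\,C_j(x,\infty),\qquad x\in(x_j,x_{j+1}].
$$
Define $U$ by $M(U(s),\infty)=e^{-s}$. The last display and requirement 1 give
$$
U(s)=U_j(s+o(1))\quad\text{uniformly on }[v_j-j/2,\ v_{j+1}+j/2].
$$
Every window of fixed length that is far enough out lies in one of these intervals. By requirement 2 and equicontinuity, every limit point of $U^{[t]}$ belongs to $\Omega_0(F)$. By requirement 3, every member of $\Omega_0(F)$ is such a limit point.

It remains to check Condition 2.1. Far enough out, an interval on which $M(x,\infty)$ falls by a factor $e$ meets at most two pieces. On each piece the log-density has variation at most $2(B+1)$. For $i=j-1,j$, the density of $C_i$ near $x_j$ is within a bounded factor of $e^{-v_j}/(U_i(v_j+1)-U_i(v_j))$. These two quantities are comparable by requirement 1, so the jumps of the log-density at the points $x_j$ are bounded. Thus $G\in\mathcal F$ and $\Omega(G)=\Omega(F)$. ∎

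### A.4 Proofs of the other results of Section 3

**Proof of Theorem 3.5.** Let $\mathcal E_n$ be the intersection of $\mathcal G_n$ with the event (3.2). Take any sequence of sample sizes and outcomes in $\mathcal E_n$. It suffices to prove each assertion along a subsequence, so we may assume that $V^{[L]}\to W$.

Change coordinates by the affine map that sends $V(L)$ to $0$ and $V(L+1)$ to $1$. This preserves (3.3) and Hellinger distances. The target $g_p$ now converges to $g_{W,u}$, where $u=-\log a$. For each fixed $i$ and large $n$,
$$
Y_i=V^{[L]}(z_i),\qquad|z_i+\log i|\le r_i. \tag{A.4}
$$

For (i), Lemma A.2(b) gives $\widehat V^{[t_n]}\to W$. Since $W$ is strictly increasing, (A.4) shows that $\widehat V^{[t_n]}\in\mathcal A_k$ for large $n$. Lemma A.1(b) gives the convergence of the densities. By a diagonal argument, $\widehat U\in\mathcal A_{k_n}$ on $\mathcal E_n$ for some deterministic $k_n\to\infty$. It remains to prove the general statements in (ii) and (iii).

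*Compactness.* Let $U_n$ belong to $\mathcal A_{k_n}$, or be a GP curve that fits to depth $k_n$. Fix three ranks whose intervals $[-\log i-2r_i,-\log i+2r_i]$ are disjoint. By (A.4), the three corresponding observations are bounded and their gaps are bounded away from $0$. The curve $U_n$ takes each of these values in the corresponding interval.

If $U_n=\beta_1\widehat V^{[t_n]}+\beta_0$, it follows that $\log\beta_1$ and $\beta_0$ are bounded. Since $t_n\ge\log k_n\to\infty$, Lemma A.2(a) gives a regular subsequence converging to some $\widetilde W\in\Omega(F)$.

If $U_n$ is a GP curve, its index is bounded, since otherwise the ratio of the two gaps would approach $0$ or $\infty$. Its scale and location are then controlled as before. A regular subsequence converges to a GP curve $\widetilde W$.

*Identification of the limit.* Passing to the limit in (3.3) and (A.4) gives, for every $i$,
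$$
\widetilde W(-\log i-2r_i)\le W(-\log i+r_i),\qquad\widetilde W(-\log i+2r_i)\ge W(-\log i-r_i).
$$
Fix $\theta\in(0,1/2)$ and take $i=\lceil\exp(-s\mp e^{\theta s})\rceil$. As $s\to-\infty$ we have $r_i=o(e^{\theta s})$, so eventually
$$
W(s-2e^{\theta s})\le\widetilde W(s)\le W(s+2e^{\theta s}).
$$
Thus (2.2) holds for every $\theta<1/2$. It also follows that $\widetilde W^{[t]}-W^{[t]}\to0$ as $t\to-\infty$. For a GP curve, $\widetilde W^{[t]}$ does not depend on $t$. Since $\Omega_0(F)$ is closed, $\widetilde W$ is a profile in this case too.

If $\lambda(F)<1/2$, then $\widetilde W=W$. If $\lambda_0(F)<1/2$, then $\widetilde W-W$ is constant. Lemma A.1(b), applied respectively to $U_n$ and to $U_n-U_n(u_n)$, gives (ii) and (iii). ∎

**Proof of Corollary 3.6.** The index $\lambda$ is constant on $\mathcal D(F)$. If it is below $1/2$, the analogue forecast has limiting risk at most $\sqrt2\,\delta$ throughout $\mathcal D(F)$. Theorem 3.3(ii) then forces $F\in\mathcal F^*$.

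Now let two distinct smooth profiles satisfy (2.2) with $\theta>1/2$, and fix $\theta'\in(1/2,\theta)$. The function $\varphi=W^{-1}\circ\widetilde W$ is defined on some half-line $(-\infty,s_1]$, and $\varphi(s)-s=O(e^{\theta s})$. By Lemma A.4,
$$
\log\varphi'(s)=\ell_{\widetilde W}(s)-\ell_W(\varphi(s))=O(e^{\theta's}).
$$
Below $\widetilde W(s_1)$, the squared Hellinger distance between $\Lambda_W$ and $\Lambda_{\widetilde W}$ is
$$
\int_{-\infty}^{s_1}\Big(e^{-s/2}-\sqrt{e^{-\varphi(s)}\varphi'(s)}\Big)^2\mathrm ds=\int_{-\infty}^{s_1}O\big(e^{(2\theta'-1)s}\big)\,\mathrm ds<\infty.
$$
Both intensities are finite above that point, so their total squared distance $d^2$ is finite.

On every half-line $(x,\infty)$ with $x>W(-\infty)=\widetilde W(-\infty)$, the two Poisson laws have Hellinger affinity at least $e^{-d^2/2}$. Their overlap is therefore at least $e^{-d^2}/2$. Letting $x$ decrease gives $\omega(P_W,P_{\widetilde W})>0$, so (3.1) fails for two point masses. ∎

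**Proof of Corollary 3.7.** The coverage statements follow from Theorem 3.5 and the bound $|\int_{\mathcal P}(f-g)|\le\mathscr H(f,g)$.

For the length, let $\mathcal P$ be the smallest interval containing $U(u_n)$ and $U(u_n-\log\alpha)$ for all $U\in\mathcal A_k$. Suppose that, for every $k$, its length were unbounded on $\mathcal E_n$ in the normalised coordinates. There would then be $k_n\to\infty$ and $U_n\in\mathcal A_{k_n}$ with no convergent subsequence. This contradicts the compactness step above, which did not use $\lambda$. ∎

**Proof of Proposition 3.8.** Put $t=\log(n/k)$, $x=s+\log k$ and $\bar r=2\sup_ir_i$. Fix $\theta$ with $\max(0,-\gamma)<\theta<1/2$. All the following bounds are uniform for $x,y\in[-\bar r,\log k+\bar r]$.

Potter's bounds give $A(e^{t+x})=O(k^{-1/2}e^{\theta x})$. Hence $V'(t+y)/V'(t+x)=O(e^{\gamma(y-x)})$ and
$$
\frac{\widehat\sigma e^{\widehat\gamma x}}{V'(t+x)}-1=O_{\mathbb P}(k^{-1/2}e^{\theta x}).
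$$
Also $Y_{k+1}-V(t)=O_{\mathbb P}(k^{-1/2})V'(t)$. Integrating from $0$ to $x$ and using $\theta+\gamma>0$, we obtain
$$
\frac{U^{\rm GP}(s)-V(L+s)}{V'(L+s)}=O_{\mathbb P}(k^{-1/2}e^{\theta x}).
$$
At $s=-\log i\pm2r_i$ the right side is $O_{\mathbb P}(i^{-1/2}(i/k)^{1/2-\theta})$. This is $o_{\mathbb P}(r_i)$ uniformly in $i\le k$, because $\sqrt i\,r_i\to\infty$. On the event (3.2), the function $V(L+\cdot)$ satisfies (3.3) with margins at least a constant times $r_iV'(L+s)$. Thus $U^{\rm GP}$ fits to depth $k$ with probability at least $1-\delta-o(1)$. ∎

**Proof of Proposition 3.2.** Suppose that such estimators exist. Let $G_0$ be exponential, and suppose that $G_{j-1}$ has an eventually constant hazard rate. For large $n$, obtain $G'$ by multiplying that rate by $1+1/j$ above the quantile of exceeding probability $e^jp$.

The two sample laws differ only in the law of the $O_{\mathbb P}(1)$ excesses over this quantile, which is exponential with a fixed rate in both cases. They are therefore contiguous. So, also under $G'$, the estimator approaches the peak density of $G_{j-1}$. But the peak law of $G'$ gives mass only $1/e$ to the support of that density. For some large $n=n_j$, the risk under $G_j:=G'$ thus exceeds $1/2$.

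If the $n_j$ grow fast enough, the limit $G$ has risk at least $1/2$ at every $n_j$. Its function $\ell$ is a step function with jumps tending to $0$ and gaps tending to infinity. Hence $G$ lies in $\mathcal F$ and in the domain of attraction with $\gamma=0$, a contradiction. ∎

### A.5 Proofs for Section 4

**Proof of Proposition 4.1.** Suppose that (2.2) holds with a non-zero constant difference. Then $W'(s)\ge ce^{-\theta s}$ near $-\infty$, for some $c>0$. For any $\gamma'<\underline\gamma$ there is $T$ such that $\ell_W(s+T)-\ell_W(s)\ge\gamma'T$ outside a countable set. Thus $W'(s)=O(e^{\gamma's})$ near $-\infty$, and $\theta\le-\gamma'$. This proves the first assertion.

Now let $W,\widetilde W$ be any profiles satisfying (2.2), and put $h=\ell_{\widetilde W}-\ell_W$. For an infinitely differentiable $\chi$ with compact support, define
$$
w(t)=\int\chi(s-t)\,\mathrm dh(s)=-\int\chi'(s-t)h(s)\,\mathrm ds .
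$$
This function is bounded and continuous. By Lemma A.4, $w(t)=O(e^{\theta t/2})$ as $t\to-\infty$. It suffices to show that $w\equiv0$ for every $\chi$. Then $h$ is almost everywhere constant, the constant is $0$ by Lemma A.4, and $\widetilde W-W$ is constant.

In case (b), $\ell_W'$ and $\ell_{\widetilde W}'$ are uniform limits of translates of the almost periodic part. Hence $w$ is almost periodic. Since it tends to $0$ at $-\infty$, it vanishes.

In case (a), Lemma A.1(a) and the variation bound show that $\int\psi(s-t)\,\mathrm d\ell_W(s)$ is the same constant for every $t$ and every profile. By Fubini's theorem, $w*\check\psi=0$, where $\check\psi(x)=\psi(-x)$. If a bounded function is annihilated by convolution with an integrable one, its distributional Fourier transform is supported in the zero set of the Fourier transform of the latter (Rudin, 1991, Theorem 9.3). So the Fourier transform of $w$ vanishes on an open interval.

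Let $\zeta\not\equiv0$ be a Schwartz function whose Fourier transform is supported in a sufficiently small neighbourhood of $0$. The Fourier transform of $\zeta w$ still vanishes on an interval. The function
$$
z\mapsto\int e^{-zt}\zeta(t)w(t)\,\mathrm dt
$$
is analytic for $0<\operatorname{Re}z<\theta/2$, continuous up to the imaginary axis, and zero on a segment of that axis. By the reflection principle it is identically zero, so $\zeta w\equiv0$. Since $\zeta$ is real analytic, $w\equiv0$. ∎

**Details for Example 4.4.** Because the orbit is dense, the profiles are exactly the curves with
$$
\ell_W(s)=c+s+\sum_{j\in\mathbb Z}(2+y_j)\,b(s-\tau-jT),
$$
where $c\in\mathbb R$, $\tau\in[0,T)$ and $(y_j)$ is any two-sided orbit of the tent map. They are smooth, and $W'(s)$ is of exact order $e^s$.

Suppose that two distinct profiles satisfy (2.2). By Lemma A.4, $h(s)=O(e^{\theta's})$ for all $\theta'<\theta$. The bumps have amplitude at least one and are separated by flat stretches, so $c=\widetilde c$ and $\tau=\widetilde\tau$. The two orbits must differ, because a non-zero constant difference violates (2.2). The tent map is $2$-Lipschitz, so $|y_{-j}-\widetilde y_{-j}|\ge c'2^{-j}$ for some $c'>0$ and all large $j$. Hence $\theta\le(\log2)/T$.

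Conversely, pull back two distinct points repeatedly by the same inverse branch. The resulting orbits satisfy $|y_{-j}-\widetilde y_{-j}|=2^{-j}|y_0-\widetilde y_0|$. Take $c=\tau=0$ and $W(s)=\int_{-\infty}^se^{\ell_W}$, and define $\widetilde W$ in the same way. This pair satisfies (2.2) with $\theta=(\log2)/T$. ∎
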